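\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\foasl}{\ensuremath{\mbox{FOASL}}}
\newcommand{\ls}{\ensuremath{LS_{FOASL}}}
\newcommand{\limp}{\rightarrow}
\newcommand{\mimp}{\mathbin{-\!*}}
\newcommand{\simp}{\triangleright}
\newcommand{\pto}{\leadsto}
\newcommand{\dmd}{\Diamond}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\fpt}{\mathfrak{f}}
\newcommand{\pos}[2]{{+}#1\!:\!#2}
\newcommand{\ngt}[2]{{-}#1\!:\!#2}
\newcommand{\new}[1]{\langle #1\rangle\,}
\newcommand{\rn}[1]{\mathsf{#1}}

\begin{document}

\title{A Short Proof of Completeness for a First-order Abstract Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
H\'ou and Tiu introduced FOASL, a first-order separation logic with an
abstract points-to predicate and a global modality, and gave it a cut-free
labelled sequent calculus. Their completeness proof runs a fair proof search
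defined by 26 cases and checks its limit against 26 saturation conditions.
We give a short, self-contained proof without proof search. An underivable
sequent is extended in one greedy pass that never selects a rule, and a
single argument shows that the result is closed under all the rules. The
truth lemma then has two inductive cases. We use the semantics of the
original counter-model construction: ordinary predicates may depend on the
heap, and validity means truth at every heap. The original definitions, read
literally, differ on both points. We show that either difference makes the
theorem false, and we characterise validity under those readings by the
provability of a modified formula.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Separation logic~\cite{reynolds} describes mutable memory by means of a
separating conjunction $*$, its adjoint $\mimp$, and a points-to predicate.
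Over concrete heaps, the valid first-order assertions are not recursively
enumerable~\cite{cyo01}, so a complete proof system requires a larger class
of models. One choice is to replace heaps by the elements of a separation
algebra~\cite{coy07}. Complete labelled calculi are known for propositional
logics of this kind~\cite{lw,hcgt14,hcgt18,dp}. Another choice, which leads
to a different logic, is to admit infinite heaps and quantify over the
definable ones~\cite{bhg}.

H\'ou and Tiu~\cite{ht} carried the algebraic approach to the first-order
level. Their logic $\foasl$ has quantifiers, equality, a global modality and
an abstract points-to predicate, and their main theorem is the completeness
of a cut-free calculus $\ls$. The proof extends the counter-model
constructions of~\cite{lw,hcgt14}. It lists 26 conditions on a saturated
sequent, encodes rule applications as tuples, fixes a fair schedule of these
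tuples, and defines a chain of sequents by 26 cases, with numerical bounds to
keep names fresh. The limit of the chain must then be checked against each
condition. We know of no other proof of this theorem.

Several general methods organise such arguments. H\'ou et al.~\cite{hcgt18}
treat a whole class of structural rules in one saturation procedure. Docherty
and Pym~\cite{dp} represent their tableaux as coherent theories and appeal to
the completeness of coherent logic~\cite{bc}. Both works concern
propositional logics. Blanchette et al.~\cite{bpt} isolate fair proof search
as an abstract theorem. The method of consistency
properties~\cite{smullyan,fitting,fs} can avoid proof search by passing to
maximal sets, once the property has been closed under subsets, substitutions
and limits. Applying any of these methods to $\ls$ would add a general
theorem, and a check of its hypotheses, to the verification of the
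counter-model.

In this paper we prove the theorem directly, by means of three observations.
\begin{enumerate}
\item Rules need not be scheduled. We list the finite patterns that a sequent
might contain, visit each \emph{once}, and add an instance of it if some
underivable extension has one. Suppose that a rule becomes applicable later.
Then one of its premises is underivable, and this premise shows that the
corresponding pattern was accepted when it was visited
(Lemma~\ref{lem:extension}). The argument is the same for every rule, and it
needs no admissibility result, not even weakening.
\item If we identify the names that the resulting set cannot tell apart,
then both equality relations become identity (Lemma~\ref{lem:eq}). The
structural rules can then be read as the laws of a separation algebra.
\item The connectives $\limp$, $*$, $\mimp$, $\dmd$ and $\exists$ are
governed by one pair of dual rules, so the truth lemma has two inductive
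cases in place of ten (Lemma~\ref{lem:hintikka}).
\end{enumerate}
The ingredients have a long history. The greedy pass is Lindenbaum's
construction, in the form used for finite forcing and existentially closed
structures~\cite{br,hodges}; Saitou and Noguchi~\cite{sn} use forcing with
unprovable sequents for the completeness of first-order logic. The second
observation is Leibniz's definition of equality, and the third adapts
Smullyan's uniform notation~\cite{smullyan}. Our format for rules is that of
geometric rules and coherent logic~\cite{negri,bc,dp}. The counter-model is
essentially that of~\cite{ht}, with equal terms identified. Our contribution
is the short proof obtained by combining these ideas. No result from the
works just cited is assumed.

The statement of the theorem needs some care. The completeness proof
in~\cite[Appendix~B]{ht} lets ordinary predicates depend on the world, and it
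refutes validity by exhibiting one world where the formula fails. We adopt
both conventions, and under them prove soundness and completeness for all
formulae, over any signature. The definitions in~\cite[Section~2]{ht},
however, make ordinary predicates independent of the world, and ask only for
truth at some world of each model. With either of these the theorem is false.

Section~\ref{sec:foasl} defines the logic and Section~\ref{sec:calculus} the
calculus. Section~\ref{sec:cmc} contains the entire completeness proof.
Section~\ref{sec:readings} gives the counterexamples to the literal readings
and shows what holds for them instead.

\section{First-order Abstract Separation Logic}
\label{sec:foasl}

A signature consists of constants, \emph{ordinary} predicate symbols $p$, and
finitely many \emph{abstract points-to} symbols $\pto$, at most one of each
arity. A term $s,t$ is a constant or one of infinitely many variables.
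Formulae are given by
\[
A ::= \top^* \mid \bot \mid p(\vec t) \mid s\pto\vec t \mid s=t \mid
A\limp A \mid A*A \mid A\mimp A \mid \dmd A \mid \exists x.A .
\]
The first five forms are \emph{atomic}. The operators $\neg$, $\top$,
$\land$, $\forall$ and $\Box$ are the classical abbreviations. We identify
formulae that differ only in bound variables, and substitution avoids
capture.

A \emph{separation algebra} $(H,\circ,\epsilon)$ is a set $H$ of
\emph{worlds}, or heaps, with a partial binary operation $\circ$ and a unit
$\epsilon$. The operation is commutative and associative, in the sense that
if one side of the law is defined then so is the other and they are equal. It
also satisfies the following conditions.
\begin{description}
\item[cancellativity:] if $a\circ b$ and $a\circ c$ are defined and equal,
then $b=c$.
\item[indivisible unit:] if $a\circ b=\epsilon$, then $a=\epsilon$.
\item[disjointness:] if $a\circ a$ is defined, then $a=\epsilon$.
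\item[cross-split:] if $a\circ b$ and $c\circ d$ are defined and equal, then
there are $e_1,\dots,e_4$ with $e_1\circ e_2=a$, $e_3\circ e_4=b$,
$e_1\circ e_3=c$ and $e_2\circ e_4=d$.
\end{description}

A \emph{model} $\Mcal$ consists of a separation algebra, a non-empty domain
$D$, a value $t^\Mcal\in D$ for each constant and each variable $t$, a
relation $p^\Mcal\subseteq H\times D^n$ for each ordinary $n$-ary predicate
$p$, and a total function $\fpt_n:D^n\to H$ for each $n$-ary points-to
symbol. We omit the index of $\fpt_n$. Table~\ref{tab:semantics} defines
truth at a world. A formula is \emph{valid} if it is true at every world of
every model.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l}
$w\Vdash\top^*$ & iff $w=\epsilon$\\
$w\Vdash\bot$ & never\\
$w\Vdash p(\vec t)$ & iff $(w,\vec t^{\,\Mcal})\in p^\Mcal$\\
$w\Vdash s\pto\vec t$ & iff $\fpt(s^\Mcal,\vec t^{\,\Mcal})=w$\\
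$w\Vdash s=t$ & iff $s^\Mcal=t^\Mcal$\\
$w\Vdash A\limp B$ & iff $w\nVdash A$ or $w\Vdash B$\\
$w\Vdash A*B$ & iff $a\Vdash A$ and $b\Vdash B$ for some $a,b$ with $a\circ b=w$\\
$w\Vdash A\mimp B$ & iff $a\Vdash A$ implies $b\Vdash B$ for all $a,b$ with $a\circ w=b$\\
$w\Vdash\dmd A$ & iff $a\Vdash A$ for some $a\in H$\\
$w\Vdash\exists x.A$ & iff $w\Vdash A$ when $x$ is given some value in $D$
\end{tabular}
\vspace{4pt}
\caption{Truth at a world $w$ of a model $\Mcal$.}
\label{tab:semantics}
\end{table}

\section{$\ls$: The Labelled Calculus}
\label{sec:calculus}

A \emph{label} $h,k,l$ is the constant $\epsilon$ or one of infinitely many
label variables. Labels and terms are the two sorts of \emph{names}, and
substitutions respect sorts. An \emph{item} is a relational atom
$(h_1,h_2\simp h_0)$ or a signed labelled formula $\pos{h}{A}$ or
$\ngt{h}{A}$. It is \emph{atomic} if it is a relational atom or its formula
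is atomic. We write $\overline R$ for the signed formula $R$ with its sign
reversed, and $h\sim k$ for $(\epsilon,h\simp k)$.

A \emph{sequent} is a finite set of items. The sequent
$\Gcal;\Gamma\vdash\Delta$ of~\cite{ht} is the set consisting of $\Gcal$, the
members of $\Gamma$ signed $+$, and the members of $\Delta$ signed $-$.

An \emph{extended model} is a model with a map $\rho$ from labels to worlds
such that $\rho(\epsilon)=\epsilon$. The item $(h_1,h_2\simp h_0)$
\emph{holds} in it if $\rho(h_1)\circ\rho(h_2)=\rho(h_0)$. The item
$\pos{h}{A}$ holds if $\rho(h)\Vdash A$, and $\ngt{h}{A}$ holds otherwise. A
set of items, finite or not, is \emph{falsifiable} if all its members hold in
some one extended model.

A \emph{pattern} $\new{\vec y}Q$ is a finite set $Q$ of items together with a
list $\vec y$ of distinct variables, which it binds; we omit an empty list.
Its \emph{instances} are the sets $Q[\vec a/\vec y]$, where $\vec a$ is a
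list of names. An instance is \emph{fresh} for a sequent $T$ if the $\vec a$
are distinct variables that are not free in $T$. Each rule is a family of
\emph{clauses}
\[
U \;\Rightarrow\; \pi_1\mid\dots\mid\pi_m ,
\]
where $U$ is a finite set of items and the $\pi_i$ are patterns. We write
$U\Rightarrow\times$ when $m=0$. The clause permits the inference
\[
\frac{T\cup Q_1\qquad\cdots\qquad T\cup Q_m}{T}
\qquad
\text{where $U\subseteq T$ and $Q_i$ is an instance of $\pi_i$ fresh for $T$.}
\]
A sequent is \emph{derivable} if it is the root of a finite tree of
inferences. A formula $F$ is \emph{provable} if $\{\ngt{h}{F}\}$ is derivable
for a label variable $h$.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
$X$ & $\vec y$ & $G$ & $R_1,\dots,R_m$ & (a), (b)\\
\hline
$\ngt{h}{A\limp B}$ & & & $\pos{h}{A},\ \ngt{h}{B}$ & ${\limp}R$, ${\limp}L$\\
$\pos{h}{A*B}$ & $k,l$ & $(k,l\simp h)$ & $\pos{k}{A},\ \pos{l}{B}$ & ${*}L$, ${*}R$\\
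$\ngt{h}{A\mimp B}$ & $k,l$ & $(k,h\simp l)$ & $\pos{k}{A},\ \ngt{l}{B}$ & ${\mimp}R$, ${\mimp}L$\\
$\pos{h}{\dmd A}$ & $k$ & & $\pos{k}{A}$ & $\dmd L$, $\dmd R$\\
$\pos{h}{\exists x.A}$ & $y$ & & $\pos{h}{A[y/x]}$ & $\exists L$, $\exists R$
\end{tabular}
\vspace{4pt}
\caption{The connectives. The variables $\vec y$ are distinct and not free in
$X$. The guard $G$ is a set of at most one relational atom.}
\label{tab:connectives}
\end{table}

Each row of Table~\ref{tab:connectives} restates a line of
Table~\ref{tab:semantics}. In every extended model,
\begin{equation}
\label{eq:row}
X \text{ holds}\quad\text{iff}\quad
G,R_1,\dots,R_m \text{ all hold for some values of } \vec y .
\end{equation}
The row gives the two rules named in its last column:
\[
\text{(a)}\quad X\Rightarrow\new{\vec y}G,R_1,\dots,R_m
\qquad\qquad
\text{(b)}\quad \overline X,G\theta\Rightarrow
\overline{R_1}\theta\mid\dots\mid\overline{R_m}\theta ,
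\]
where $\theta$ is any substitution of names for $\vec y$. For example,
${\mimp}L$ consists of the clauses
$\pos{h}{A\mimp B},(k,h\simp l)\Rightarrow\ngt{k}{A}\mid\pos{l}{B}$ for
arbitrary labels $h,k,l$. The other sixteen rules are in
Figure~\ref{fig:rules}.

\begin{figure}[t]
\small
\[
\begin{array}{l@{\quad}l@{\qquad}l@{\quad}l}
id & \pos{h}{A},\ \ngt{h}{A}\Rightarrow\times &
\bot L & \pos{h}{\bot}\Rightarrow\times\\[2pt]
\top^*L & \pos{h}{\top^*}\Rightarrow h\sim\epsilon &
\top^*R & \ngt{\epsilon}{\top^*}\Rightarrow\times\\[2pt]
=_1 & \emptyset\Rightarrow\pos{h}{t=t} &
=_2 & \pos{h}{s=t},\ R[s/z]\Rightarrow R[t/z]\\[2pt]
\sim_1 & \emptyset\Rightarrow h\sim h &
\sim_2 & h\sim k,\ R[h/z]\Rightarrow R[k/z]\\[2pt]
\pto_1 & \emptyset\Rightarrow\new{k}\pos{k}{s\pto\vec t} &
\pto_2 & \pos{h}{s\pto\vec t},\ \pos{k}{s\pto\vec t}\Rightarrow h\sim k\\[2pt]
\rn{E} & (h_1,h_2\simp h_0)\Rightarrow(h_2,h_1\simp h_0) &
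\rn{D} & (h_1,h_1\simp h_2)\Rightarrow h_1\sim\epsilon\\[2pt]
\rn{P} & \multicolumn{3}{@{}l}{(h_1,h_2\simp h_0),(h_1,h_2\simp h_3)\Rightarrow h_0\sim h_3}\\[2pt]
\rn{C} & \multicolumn{3}{@{}l}{(h_1,h_2\simp h_0),(h_1,h_3\simp h_0)\Rightarrow h_2\sim h_3}\\[2pt]
\rn{A} & \multicolumn{3}{@{}l}{(h_1,h_2\simp h_0),(h_3,h_4\simp h_1)\Rightarrow
\new{k}(h_3,k\simp h_0),(h_2,h_4\simp k)}\\[2pt]
\rn{CS} & \multicolumn{3}{@{}l}{(h_1,h_2\simp h_0),(h_3,h_4\simp h_0)\Rightarrow}\\
& \multicolumn{3}{@{}l}{\quad\new{k_1,k_2,k_3,k_4}
(k_1,k_2\simp h_1),(k_3,k_4\simp h_2),(k_1,k_3\simp h_3),(k_2,k_4\simp h_4)}
\end{array}
\]
\caption{The remaining rules of $\ls$. Here $R$ is any item and $z$ is a
variable of the appropriate sort. Bound labels differ from the other labels
of their clause.}
\label{fig:rules}
\end{figure}

These are the rules of~\cite[Figures~1 and~2]{ht}, under the same names. The
rules printed there allow two further liberties. First, some of them may drop
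items of $U$ from their premises. Contexts in~\cite{ht} are sets, joined by
union, so we obtain our inferences by including $U$ in the context. Second,
given an equation $e$ from $a$ to $b$, the printed rules $=_2$ and $\sim_2$
infer $\{e\}\cup T'[a/z]$ from $\{e\}\cup T'[b/z]$ for any sequent $T'$. We
obtain our inferences by renaming $z$ so that it does not occur in $T$ and
taking $T'=T\cup\{R\}$. Thus each of our derivations is a derivation in the
printed calculus. We prove completeness without these liberties and soundness
with them, so both theorems apply to the calculus as printed.

\begin{theorem}[Soundness]
\label{thm:sound}
With the semantics of Section~\ref{sec:foasl}, no sequent derivable in $\ls$
is falsifiable. In particular, every provable formula is valid.
\end{theorem}

The routine proof is in Appendix~\ref{app:sound}. It is not used in the next
section.

\section{Counter-model Construction}
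\label{sec:cmc}

We show that a set closed under the rules describes a counter-model, and then
that every underivable sequent lies in such a set.

\begin{definition}[Hintikka set]
A set $S$ of items is a \emph{Hintikka set} if, for every clause
$U\Rightarrow\pi_1\mid\dots\mid\pi_m$ with $U\subseteq S$, the set $S$
contains an instance of some $\pi_i$.
\end{definition}

For $m=0$ this says that $U\not\subseteq S$. Fix a Hintikka set $S$. For names
$a,b$ of the same sort, write $a\approx b$ if
\[
R[a/z]\in S \iff R[b/z]\in S
\]
for every atomic item $R$ and every variable $z$ of that sort. This is
plainly an equivalence relation. By changing one occurrence at a time, we see
that whether an atomic item belongs to $S$ depends only on the classes $[a]$
of the names in it.

\begin{lemma}
\label{lem:eq}
We have $h\sim k\in S$ iff $h\approx k$, and $\pos{h}{s=t}\in S$ iff
$s\approx t$.
\end{lemma}

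\begin{proof}
Let $a\doteq b$ stand for $a\sim b$ if $a,b$ are labels, and for
$\pos{h}{a=b}$, with $h$ fixed, if they are terms. By $\sim_1$ or $=_1$ we
have $a\doteq a\in S$, so $a\approx b$ implies $a\doteq b\in S$. Conversely,
let $a\doteq b\in S$. The rule $\sim_2$ or $=_2$, with $R=(z\doteq a)$ for a
new variable $z$, gives $b\doteq a\in S$. The same rule, applied to each of
these two equations, now gives $a\approx b$. \qed
\end{proof}

\begin{lemma}[Hintikka's Lemma]
\label{lem:hintikka}
Every Hintikka set $S$ is falsifiable.
\end{lemma}

\begin{proof}
\emph{The model.} Let $H$ be the set of classes of labels, with unit
$[\epsilon]$, and let $D$ be the set of classes of terms. Let every name
denote its own class, and put
\[
\begin{array}{r@{\quad\text{iff}\quad}l}
[h_1]\circ[h_2]=[h_0] & (h_1,h_2\simp h_0)\in S,\\[2pt]
\fpt([s],[\vec t\,])=[h] & \pos{h}{s\pto\vec t}\in S,\\[2pt]
([h],[\vec t\,])\in p^\Mcal & \pos{h}{p(\vec t)}\in S.
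\end{array}
\]
The right-hand sides do not depend on the representatives. By
Lemma~\ref{lem:eq}, $h\sim k\in S$ means $[h]=[k]$. Hence closure under
$\pto_1$ and $\pto_2$ says that each $\fpt$ is a total function, and closure
under $\rn{P}$ says that $\circ$ is a partial function. Closure under
$\sim_1$, $\rn{E}$, $\rn{C}$, $\rn{D}$ and $\rn{CS}$ is, respectively, the
unit law, commutativity, cancellativity, disjointness and cross-split.

By $\rn{A}$ and commutativity, $(a\circ b)\circ c=a\circ(b\circ c)$ whenever
the left side is defined. If the right side is defined, then it equals
$(c\circ b)\circ a$, hence $c\circ(b\circ a)$, hence the left side. So
$\circ$ is associative. Finally, if $a\circ b=[\epsilon]$, then
$a=a\circ(a\circ b)=(a\circ a)\circ b$, so $a=[\epsilon]$ by disjointness. We
therefore have an extended model. It remains to show that every item of $S$
holds in it.

\smallskip\noindent
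\emph{Atomic items.} A relational atom holds iff it is in $S$, by definition.
The same is true of $\pos{h}{A}$ when $A$ is $p(\vec t)$, $s\pto\vec t$ or
$s=t$, by definition and Lemma~\ref{lem:eq}. For such $A$, if
$\ngt{h}{A}\in S$, then $\pos{h}{A}\notin S$ by $id$, so $\ngt{h}{A}$ holds.
The item $\ngt{h}{\bot}$ always holds, and $\pos{h}{\bot}\notin S$ by
$\bot L$. If $\pos{h}{\top^*}\in S$, then $[h]=[\epsilon]$ by $\top^*L$. If
$\ngt{h}{\top^*}\in S$, then $[h]\neq[\epsilon]$, because
$\ngt{\epsilon}{\top^*}\notin S$ by $\top^*R$.

\smallskip\noindent
\emph{Other items.} We use induction on the number of logical operators. The
item is $X$ or $\overline X$ for a row of Table~\ref{tab:connectives}. Every
element of $H$ and $D$ has a name, so by~\eqref{eq:row}, $X$ holds iff
$G\theta,R_1\theta,\dots,R_m\theta$ all hold for some substitution $\theta$
of names for $\vec y$.
\begin{itemize}
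\item Let $X\in S$. By (a), the items $G\theta,R_1\theta,\dots,R_m\theta$ are
in $S$ for some $\theta$. They hold by induction, so $X$ holds.
\item Let $\overline X\in S$, and take any $\theta$ such that $G\theta$
holds. Then $G\theta\subseteq S$, so by (b) some $\overline{R_i}\theta$ is in
$S$. By induction $R_i\theta$ fails. As $\theta$ was arbitrary, $X$ fails,
that is, $\overline X$ holds. \qed
\end{itemize}
\end{proof}

The next lemma depends only on the format of the rules.

\begin{lemma}[Extension]
\label{lem:extension}
In a countable language, every underivable sequent $S_0$ is contained in a
Hintikka set.
\end{lemma}

\begin{proof}
Enumerate all patterns as $\sigma_0,\sigma_1,\dots$. Let $S_{j+1}$ be an
underivable sequent that contains $S_j$ and an instance of $\sigma_j$, if
there is such a sequent, and let $S_{j+1}=S_j$ otherwise. Put
$S=\bigcup_j S_j$.

Consider a clause $U\Rightarrow\pi_1\mid\dots\mid\pi_m$ with $U\subseteq S$.
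Take $n$ so large that $U\subseteq S_n$ and every $\pi_i$ is among
$\sigma_0,\dots,\sigma_n$. Since $S_n$ is finite, fresh instances exist, and
the clause gives an inference with conclusion $S_n$. As $S_n$ is underivable,
this inference has an underivable premise $T$. Now $T$ contains $S_n$ and an
instance of some $\pi_i$, say $\pi_i=\sigma_j$ with $j\le n$. Since
$S_j\subseteq S_n\subseteq T$, the sequent $T$ was a candidate for $S_{j+1}$.
Hence $S_{j+1}$, and so $S$, contains an instance of $\pi_i$. \qed
\end{proof}

\begin{theorem}[Completeness]
\label{thm:complete}
With the semantics of Section~\ref{sec:foasl}, over any signature, every
sequent that is not falsifiable is derivable in $\ls$. In particular, every
valid formula is provable.
\end{theorem}

\begin{proof}
Let $S_0$ be underivable. Pass to a countable sublanguage that contains the
symbols of $S_0$ and infinitely many variables of each sort. The sequent is
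still underivable there, so it is falsifiable by Lemmas~\ref{lem:extension}
and~\ref{lem:hintikka}. The discarded symbols and variables may be
interpreted arbitrarily. If $S_0=\{\ngt{h}{F}\}$, then $F$ is false at the
world $\rho(h)$, so it is not valid. \qed
\end{proof}

\section{Other Readings of the Semantics}
\label{sec:readings}

We return to the two definitions of~\cite[Section~2]{ht} mentioned in the
introduction. Call a model \emph{rigid} if its ordinary predicates do not
depend on the world. Completeness fails if only rigid models are admitted,
and it also fails if truth at some world of each model counts as validity.

\begin{proposition}
Let $p$ be an ordinary unary predicate. The formula $\dmd p(x)\limp p(x)$ is
true at every world of every rigid model, and $\top^*$ is true at some world
of every model. Neither is provable in $\ls$.
\end{proposition}

\begin{proof}
The first two claims are immediate. The subsets of a one-element set, under
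disjoint union, form a separation algebra $\{\epsilon,a\}$. Take a
one-element domain, let each $\fpt$ be constant, and let $p$ hold only at the
world $a$. The first formula fails at $\epsilon$ and the second fails at $a$.
By Theorem~\ref{thm:sound}, neither is provable. \qed
\end{proof}

Both readings can be expressed inside the logic. Let $\mathrm{Rig}(F)$ be the
conjunction of the sentences
$\forall\vec x.(\dmd p(\vec x)\limp\Box p(\vec x))$ over the ordinary
predicates $p$ of $F$.

\begin{proposition}
For every formula $F$:
\begin{enumerate}
\item $F$ is true at every world of every rigid model iff
$\mathrm{Rig}(F)\limp F$ is provable;
\item $F$ is true at some world of every model iff $\dmd F$ is provable;
\item $F$ is true at some world of every rigid model iff
$\mathrm{Rig}(F)\limp\dmd F$ is provable.
\end{enumerate}
\end{proposition}

\begin{proof}
At any world, $\mathrm{Rig}(F)$ is true iff the ordinary predicates of $F$ do
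not depend on the world. The other ordinary predicates can be made empty
without affecting $F$. At any world, $\dmd F$ is true iff $F$ is true
somewhere. So in each case the left side says that the formula on the right
is valid. Now apply Theorems~\ref{thm:sound} and~\ref{thm:complete}. \qed
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have proved the completeness of $\ls$, for heap-dependent predicates and
validity at all heaps, in three lemmas. Lemma~\ref{lem:extension} replaces
the schedule, the case-by-case construction, the bounds on fresh names and
the verification of the limit. It works because underivability already takes
every rule into account, so the construction need not apply any rule itself.
Each individual rule is consulted only to establish the property of the
counter-model that it expresses.

\appendix

\section{Soundness of $\ls$}
\label{app:sound}

\textbf{Theorem~\ref{thm:sound}.}
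With the semantics of Section~\ref{sec:foasl}, no sequent derivable in $\ls$
is falsifiable. In particular, every provable formula is valid.

\begin{proof}
Every clause $U\Rightarrow\pi_1\mid\dots\mid\pi_m$ has the following property
in every extended model: if $U$ holds, then some $\pi_i$ holds for suitable
values of its bound variables. For (a) and (b), this follows from the two
directions of~\eqref{eq:row}. For $id$, $\bot L$ and $\top^*R$, the set $U$
cannot hold. Since $h\sim k$ holds iff $\rho(h)=\rho(k)$, the cases
$\top^*L$, $=_1$ and $\sim_1$ are immediate. The rules $\pto_1$, $\pto_2$ and
$\rn{P}$ say that $\fpt$ is a total function and $\circ$ a partial one. The
rules $\rn{E}$, $\rn{A}$, $\rn{C}$, $\rn{D}$ and $\rn{CS}$ are laws of
separation algebras. For $=_2$ and $\sim_2$, exchanging names with the same
value does not change whether an item holds.

Now suppose that all items of the conclusion $T$ of an inference hold. Choose
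$\pi_i$ and values as above, and give these values to the fresh variables of
the $i$th premise. This affects neither $T$ nor the free variables of
$\pi_i$, since those of the relevant sort occur in $U\subseteq T$. So that
premise is falsifiable. It remains so if items are dropped, or if equal names
are exchanged in several items at once, which covers the liberties of the
printed calculus. By induction on derivations, no derivable sequent is
falsifiable.

Finally, if $F$ is false at a world $w$ and $h$ is a label variable, then
setting $\rho(h)=w$ shows that $\{\ngt{h}{F}\}$ is falsifiable. Hence $F$ is
not provable. \qed
\end{proof}

\end{document}
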